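\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dE}{d_{\mathsf{E}}}

\title{Dimension-Free Deployment Complexity in Reinforcement Learning\\ with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how often a reinforcement learning (RL) algorithm must redeploy its data-collection policy when values are represented by a general function class. Consider an episodic Markov decision process with horizon $H$ and $A$ actions, and a class of metric entropy $\beta$ that contains the Bellman backup of every bounded function. For every $D\le H$, we find an $\varepsilon$-optimal policy using $D$ deployments and
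\[
\frac{A^{\lceil H/D\rceil}\,D H^5\beta^6}{\varepsilon^2}\ \text{ episodes \quad (ignoring logarithms).}
\]
A lower bound shows that the exponent $\lceil H/D\rceil$ is exact for every $D$. The base $A$ can be replaced by the eluder dimension $\dE$ times a logarithm. In particular, $H$ deployments suffice for polynomial sample complexity, and order $H$ are necessary. Earlier guarantees for general classes require order $\dE H$ deployments. The result covers low-rank models with unknown features, without reachability conditions or a model of the next-state densities. Our algorithm, which is not computationally efficient, borrows the step-by-step offline design of reward-agnostic exploration. It cannot tell which states are too rare to learn about, so it considers all short rules for discarding states and keeps those whose consequences the data can certify.
\end{abstract}

\setcounter{tocdepth}{2}
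\tableofcontents

\section{Introduction}

Most provably efficient reinforcement learning (RL) algorithms revise their policy many times as data arrive. In medicine, recommendation and robotics, releasing a new policy is slow and costly, whereas a released policy can be run on many users at once. The number of releases, known as the \emph{deployment complexity} \citep{matsushima,huang22}, is then as important as the number of samples.

\subsection{Deployment-efficient learning}

For tabular Markov decision processes (MDPs) with horizon $H$, polynomial sample complexity requires order $H$ deployments of randomized policies, and this many suffice \citep{zhang22,barnea}. The same holds for linear MDPs with known features. This was first proved under reachability conditions \citep{huang22,qiao} and later without them \citep{zhang25}. In neither case does the answer involve the size of the problem.

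Much less is known about general function classes. In the standard model, due to \citet{wang20}, the class contains all Bellman backups and has eluder dimension $\dE$. The least adaptive algorithms for this model \citep{xiong,zhao} update their policy whenever enough new information has accumulated, which takes
\begin{equation}\label{eq:prior}
\widetilde O(\dE H)\ \text{ deployments.}
\end{equation}
The factor $\dE$ is unavoidable for deterministic policies \citep{huang22}. For randomized policies it was, to our knowledge, unknown whether it can be removed. The question was open even for low-rank MDPs with unknown features, where the algorithms with $O(H)$ deployments need either a reachability condition \citep{modi} or a class that contains the next-state densities \citep{huang23}. We therefore ask:
\begin{quote}
\emph{Can RL with general function approximation be done in a number of deployments that does not depend on the function class? How many episodes does a given budget of deployments require?}
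\end{quote}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
setting & paper & deployments & extra requirement\\
\midrule
linear MDP & \citet{huang22,qiao} & $O(H)$ & reachability\\
 & \citet{zhang25} & $O(H)$ & none\\
\midrule
rank-$d$ MDP, & \citet{modi} & $O(H)$ & reachability\\
unknown features & \citet{huang23} & $O(H)$ & density class\\
 & \citet{mhammedi} & $\poly(d,H)$ & none\\
 & this paper & $H$ & none\\
\midrule
eluder dimension $\dE$ & \citet{xiong,zhao} & $\dE H$ & none\\
 & this paper & $H$ & none\\
\bottomrule
\end{tabular}
\caption{Deployments used by algorithms with polynomial sample complexity. Logarithms are dropped from the entries that depend on a dimension.}\label{tab:prior}
\end{table}

\subsection{This paper}

We answer both questions. Let $\beta$ be the metric entropy of the class. Let $\alpha$ be the cost of exploring the actions of a single state, which is at most the number of actions $A$ and at most $\widetilde O(\dE)$. Both are defined in Section~\ref{sec:formulation}.
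\begin{itemize}
\item \emph{Dimension-free deployment complexity.} With $H$ deployments, our algorithm finds an $\varepsilon$-optimal policy from $\widetilde O(\alpha H^6\beta^6/\varepsilon^2)$ episodes. This removes the dimension and all logarithms from \eqref{eq:prior}. With $\alpha=A$, no bound on the eluder dimension is needed.
\item \emph{The exact exponent for every budget.} With any $D\le H$ deployments, the algorithm needs
\[
\widetilde O\bigg(\frac{\alpha^{\lceil H/D\rceil}DH^5\beta^6}{\varepsilon^2}\bigg)\ \text{ episodes.}
\]
Conversely, there is a class with $\alpha=A$ and logarithmic $\beta$ on which every algorithm needs $A^{\lceil H/D\rceil}/48$ episodes.
\end{itemize}
Table~\ref{tab:prior} places these results next to earlier ones. Our guarantees are statistical: the algorithm enumerates a cover of the class, and its powers of $\beta$ and $H$ exceed those of the best fully adaptive methods.

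The algorithm follows the plan that \citet{li24} developed for reward-agnostic exploration of tabular MDPs. They estimate truncated occupancy distributions of all policies, one step at a time. They obtain each exploration policy by solving an optimal design problem on these estimates, and they finish with pessimistic offline RL. Their aim is sample efficiency, but the plan also needs little adaptivity, because each design problem is solved without touching the environment. Two of its ingredients depend on visit counts, and we replace both.
\begin{itemize}
\item In place of a design over state-action pairs, we use a maximum-determinant argument. It shows that $\beta$ policies cover all others, whatever the function class.
\item In place of discarding rarely visited pairs, we prove that a good rule for discarding states exists and has a short description. The algorithm never has to identify this rule.
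\end{itemize}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and $\clip(x)=\min\{\max\{x,0\},1\}$. For a function class $\cF$, let $\cF-\cF=\{f-f':f,f'\in\cF\}$. For a function $g$ of a state and an action, let
\[
\bar g(s)\coloneqq\min\Big\{1,\ \max_a|g(s,a)|\Big\}.
\]
The symbol $\widetilde O(\cdot)$ hides logarithmic factors.

\section{Problem formulation}\label{sec:formulation}

\paragraph{Basics of Markov decision processes.}
The MDP has a countable state space $\cS$, an action set $\cA$ of size $A$, a horizon $H$, and a fixed initial state $s_1$. (A random initial state can be modeled by one extra step.) Playing $a$ in state $s$ at step $h$ produces a reward $R_h\ge0$ with mean $r_h(s,a)$ and a next state drawn from $P_h(\cdot\,|\,s,a)$. Both $r_h$ and $P_h$ are unknown. We normalize the rewards so that their sum along any trajectory, from any state and step, is at most $1$. For $V:\cS\to\mathbb{R}$, write
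\[
(P_hV)(s,a)\coloneqq\sum_{s'}P_h(s'\,|\,s,a)V(s'),\qquad T_hV\coloneqq r_h+P_hV.
\]
Let $V^\pi_h$ be the value function of a policy $\pi$, and let $V_h^\star$ and $Q_h^\star=T_hV^\star_{h+1}$ be the optimal value and Q-functions. All of them take values in $[0,1]$.

\paragraph{Function approximation.}
The learner is given a class $\cF$ of functions $\cS\times\cA\to[0,2]$. We make the closure assumption of \citet{wang20}, rescaled to our normalization.

\begin{assumption}\label{as:closure}
For every $h\in[H]$ and every $V:\cS\to[0,1]$, we have $T_hV\in\cF$.
\end{assumption}

Let $K$ be the total number of episodes, and set $\iota\coloneqq1/(H\sqrt K)$. The class enters our bounds through two numbers.
\begin{itemize}
\item \emph{Entropy.} Fix a finite $\cF_0\subseteq\cF$ such that every $f\in\cF$ is within $\iota$ of a member of $\cF_0$ in the supremum norm. Set $\beta\coloneqq\lfloor\log_2|\cF_0|\rfloor+1$, so that $|\cF_0|<2^\beta$.
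\item \emph{Cost of exploring one state.} Fix $\alpha\ge1$ and distributions $u(\cdot\,|\,s)$ on $\cA$ such that
\begin{equation}\label{eq:local}
\max_a|g(s,a)|\le\sqrt\alpha\,\Big(\sqrt{\E_{a\sim u(\cdot|s)}\big[g(s,a)^2\big]}+\iota\Big)\qquad\text{for all }s\in\cS,\ g\in\cF-\cF.
\end{equation}
\end{itemize}
Both depend on $\cF$ alone and are available before any data are collected. The next lemma is proved in Appendix~\ref{app:local}, where we also recall the eluder dimension.

\begin{lemma}\label{lem:local}
Condition \eqref{eq:local} can be met with (a) $\alpha=A$ for any class; (b) $\alpha=d$ if $\cF$ is linear in a known $d$-dimensional feature map; (c) $\alpha=4\dE\lceil\log_2(2/\iota)\rceil$ if $\cF$ has eluder dimension at most $\dE\ge1$ at scale $\iota$.
\end{lemma}

For example, linear MDPs \citep{jin20} satisfy Assumption~\ref{as:closure} with $\alpha=d$ and $\beta=O(d\log(dHK))$. If the features are only known to belong to a finite set $\Phi$, we obtain low-rank MDPs \citep{flambe} with linear rewards. The union of the linear classes over $\Phi$ then has $\alpha=A$ and $\beta=O(d\log(dHK)+\log|\Phi|)$.

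\paragraph{Learning processes and goals.}
In a \emph{deployment}, the learner commits to a number of episodes and to a policy, which may be randomized and may depend on the history within the episode. The episodes are run independently, and the learner sees them only after all have finished. Using at most $D$ deployments and $K$ episodes in total, it must output a policy $\widehat\pi$ with $V_1^\star(s_1)-V_1^{\widehat\pi}(s_1)\le\varepsilon$.

\section{Algorithm}\label{sec:algorithm}

Given $D\in[H]$, $K\ge D$ and a failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\begin{gathered}
k\coloneqq\lceil H/D\rceil,\qquad n\coloneqq\lfloor K/D\rfloor,\qquad m\coloneqq22\beta H,\qquad L\coloneqq36\beta^2H+\log(1/\delta),\\
\rho\coloneqq16\sqrt{L/n},\qquad\gamma\coloneqq4\beta\alpha^{k/2}\rho .
\end{gathered}
\end{equation}
Since $n\le K$, these parameters obey
\begin{equation}\label{eq:iota}
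n\iota^2\le1,\qquad\rho\ge16H\iota,\qquad\gamma\ge64\iota .
\end{equation}

Let $\Pi$ be the set of deterministic policies that are greedy at each step $h$ for some $f_h\in\cF_0$, with ties broken in a fixed order. Let $\cG_0\coloneqq\cF_0-\cF_0$, and define the \emph{weights} and the \emph{tests}
\[
\cW\coloneqq\Big\{\prod_{i=1}^m(1-\bar g_i):\ g_1,\dots,g_m\in\cG_0\Big\},\qquad\cV\coloneqq\{1-w:\ w\in\cW\}.
\]
These are finite sets of functions $\cS\to[0,1]$. Since $0\in\cG_0$, products of fewer than $m$ factors also belong to $\cW$. In particular, $\bar g$ is a test for every $g\in\cG_0$.

A \emph{trimmed policy} is a tuple $\sigma=(\pi,w_1,\dots,w_H)\in\Pi\times\cW^H$. It may be pictured as running $\pi$ and abandoning the episode at step $j$ with probability $1-w_j(s_j)$. Its occupancy at step $h$ and its value are
\begin{equation}\label{eq:q}
q_h^\sigma(V)\coloneqq\E_\pi\Big[V(s_h)\prod_{j<h}w_j(s_j)\Big],\qquad
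J(\sigma)\coloneqq\E_\pi\Big[\sum_{h=1}^HR_h\prod_{j\le h}w_j(s_j)\Big].
\end{equation}
The weights appear only in offline computations, and no real episode is abandoned.

\subsection{A two-stage algorithm}

\paragraph{Stage 1: exploration.}
Split $[H]$ into consecutive blocks of $k$ steps, the last of which may be shorter. There are at most $D$ blocks. We process them in order, with one deployment each. Consider the block that starts at step $h$, and suppose that datasets $\mathcal D_1,\dots,\mathcal D_{h-1}$ have been collected.

\begin{itemize}
\item \emph{Stage 1.1: certifying occupancies.} For every trimmed policy $\sigma$ and test $V$, use the subroutine of Section~\ref{sec:sub} to compute an interval $[\underline q_h(\sigma,V),\overline q_h(\sigma,V)]$ for $q_h^\sigma(V)$. Keep the trimmed policies whose intervals are all short:
\begin{equation}\label{eq:cert}
\Sigma_h\coloneqq\big\{\sigma:\ \overline q_h(\sigma,V)-\underline q_h(\sigma,V)\le5H\gamma\ \text{ for all }V\in\cV\big\}.
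\end{equation}

\item \emph{Stage 1.2: computing a behavior policy and deploying it.} Find $\sigma^1,\dots,\sigma^\beta\in\Sigma_h$, not necessarily distinct, such that
\begin{equation}\label{eq:design}
\underline q_h(\sigma,V)\le\sum_{i=1}^\beta\overline q_h(\sigma^i,V)+4\beta\iota\qquad\text{for all }\sigma\in\Sigma_h,\ V\in\cV.
\end{equation}
If there is no solution, choose arbitrary trimmed policies. Let $\pi^i$ be the policy in $\sigma^i$. Deploy the following policy for $n$ episodes: draw $i$ uniformly from $[\beta]$, follow $\pi^i$ before step $h$, and follow $u$ from step $h$ on. For each step $j$ of the block, let $\mathcal D_j$ consist of the $n$ observed tuples $(s_j,a_j,R_j,s_{j+1})$.
\end{itemize}

\paragraph{Stage 2: pessimistic policy selection.}
For every trimmed policy $\sigma$, use the subroutine to compute a pessimistic estimate $\underline J(\sigma)$ of $J(\sigma)$. Output the policy $\widehat\pi$ contained in a maximizer $\widehat\sigma$ of $\underline J$.

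\subsection{Subroutine: offline evaluation of trimmed policies}\label{sec:sub}

For $V:\cS\to[0,1]$, define a least-squares confidence set for $T_jV$ by
\[
\mathcal L_j(f;V)\coloneqq\frac14\sum_{(s,a,R,s')\in\mathcal D_j}\big(f(s,a)-R-V(s')\big)^2,\qquad
\cC_j(V)\coloneqq\Big\{f\in\cF_0:\ \mathcal L_j(f;V)\le\min_{f'\in\cF_0}\mathcal L_j(f';V)+13L\Big\}.
\]
An \emph{occupancy chain} for $(\sigma,h,V)$ starts from $V_h=V$ and, for $j=h-1,\dots,1$, sets
\begin{equation}\label{eq:occ-chain}
V_j(s)=w_j(s)\,\clip\big((f_j-f_j')(s,\pi_j(s))\big)\qquad\text{for some }f_j\in\cC_j(V_{j+1}),\ f_j'\in\cC_j(0).
\end{equation}
Subtracting $f_j'$ removes the reward from the backup. A \emph{value chain} for $\sigma$ starts from $V_{H+1}=0$ and, for $j=H,\dots,1$, sets
\begin{equation}\label{eq:val-chain}
V_j(s)=w_j(s)\,\clip\big(f_j(s,\pi_j(s))\big)\qquad\text{for some }f_j\in\cC_j(V_{j+1}).
\end{equation}
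The \emph{output} of a chain is $V_1(s_1)$. We let $\underline q_h(\sigma,V)$ be the smallest output of an occupancy chain minus $2H\iota$, and $\overline q_h(\sigma,V)$ the largest output plus $2H\iota$. We let $\underline J(\sigma)$ be the smallest output of a value chain.

\subsection{Intuition}

Take $D=H$, and suppose that the occupancies at step $h$ are known up to an error $e_h$. A design made of $\beta$ policies can then miss a region of probability about $\beta e_h$. Regression is unreliable in that region, so the next error can be as large as $e_{h+1}\approx\beta e_h$. The errors thus grow exponentially in $H$.

In the tabular algorithm of \citet{li24}, pairs with few visits are removed from the model. The removed probability is paid for once, in the final bound, and it does not affect the accuracy of later estimates. We cannot copy this. A state may never be seen twice, and we have no density estimate that could tell us whether it is well covered.

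Instead, we show that every $\pi\in\Pi$ has a good trimmed version. As long as some function $g$ is small on the data but large under the current trimmed policy, multiply the weight by $1-\bar g$. Each round removes probability at least $\gamma$, while the design misses only $O(\beta H\gamma)$. The process therefore stops after $O(\beta H)$ rounds, \emph{however small $\gamma$ is}. This keeps $\cW$ small enough for a union bound.

The learner cannot run this process, because it involves the true occupancies. It does not need to. The good trimmed version has short intervals, so it belongs to $\Sigma_h$. Every other member of $\Sigma_h$ also has accurately known occupancies, so it cannot mislead the design. The tolerance in \eqref{eq:cert} can thus stay the same at all steps.

\section{Main results}

We begin with the guarantee for the algorithm of Section~\ref{sec:algorithm}.

\begin{theorem}[Upper bound]\label{thm:upper}
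Suppose that Assumption~\ref{as:closure} holds. Let $D\in[H]$, $K\ge D$ and $\delta\in(0,1)$. The algorithm uses at most $D$ deployments and $K$ episodes, and with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
V_1^\star(s_1)-V_1^{\widehat\pi}(s_1)\le C\beta^2H^2\sqrt{\frac{D\,\alpha^{\lceil H/D\rceil}\big(\beta^2H+\log(1/\delta)\big)}{K}},
\end{equation}
where $C$ is a universal constant.
\end{theorem}

The proof is in Section~\ref{sec:upper}. For parametric classes, $\alpha$ and $\beta$ grow only polylogarithmically with $K$. Taking $D=H$ then gives
\[
\text{(sample complexity with $H$ deployments)}\qquad\widetilde O\bigg(\frac{\min\{A,\dE\}\,H^6\beta^6}{\varepsilon^2}\bigg)\ \text{ episodes.}
\]
This is $\widetilde O(d^7H^6/\varepsilon^2)$ for linear MDPs and $\widetilde O(AH^6(d+\log|\Phi|)^6/\varepsilon^2)$ for low-rank MDPs with unknown features. All deployments have the same size, which is fixed in advance.

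The next theorem shows that the exponent in \eqref{eq:main} cannot be lowered.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $A\ge16$ and $D\in[H]$. There are a class $\cF$ with $\beta=O(\log(AHK))$ and a family of MDPs with $A$ actions satisfying Assumption~\ref{as:closure} for which the following holds. If an algorithm with $D$ deployments and $K$ episodes returns a $\frac12$-optimal policy with probability at least $\frac12$ on every member of the family, then
\[
K\ge A^{\lceil H/D\rceil}/48 .
\]
\end{theorem}

The proof, in Section~\ref{sec:lower}, uses the familiar combination lock \citep{huang22,zhang22,barnea}. Our only addition is the bookkeeping that yields the exact exponent. Together, the theorems show that the worst-case sample complexity with $D$ deployments is $A^{\lceil H/D\rceil}$ up to a factor $\poly(H,\beta,1/\varepsilon)$. Taking $A=\max\{16,H\}$ also shows that a sample complexity polynomial in $(A,H,\beta)$ forces $H/D=O(1)$. The deployment complexity of this model is therefore $\Theta(H)$.

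\section{Prior art}

\paragraph{Limited adaptivity.}
\citet{bai} studied RL with few policy switches, and \citet{huang22} formalized deployment complexity. For tabular MDPs, \citet{zhang22} obtained near-optimal regret with $O(H+\log\log K)$ batches. \citet{barnea} gave a tabular algorithm with $H$ phases, and a lower bound of roughly $A^{H/D}$ parallel agents for $D<H$ phases. For linear MDPs, the bound of \citet{qiao} is quadratic in $d$, and hence better than ours when its reachability condition holds. The algorithm of \citet{zhang25} needs no such condition. Both rely on covariance matrices of known features.

\paragraph{General function approximation.}
The eluder dimension is due to \citet{russo}. \citet{kong} and \citet{zhao} gave low-switching algorithms under the closure assumption, and \citet{xiong} did so under a weaker completeness assumption. These works also bound the regret, which we do not. \citet{pacchiano} studied non-adaptive data collection with general classes in contextual bandits, where no errors propagate between steps.

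\paragraph{Step-by-step design in low-rank MDPs.}
Apart from \citet{li24}, the closest work is that of \citet{huang23}. They combine barycentric spanners with recursively clipped occupancies, which they estimate using a class of density features. A class of value functions provides no such estimates, and our trimming and certification take their place. \citet{modi} plan offline without densities, under a reachability condition. \citet{mhammedi} remove that condition using truncated policies that appear only in the analysis, but they collect new episodes throughout the computation of each design. Two of our tools are adapted from earlier work. Evaluation over a set of Bellman-consistent functions follows \citet{xie}. Maximizing a determinant is the standard route to barycentric spanners \citep{awerbuch} and to skeleton approximations of matrices \citep{goreinov}.

\section{Analysis for the upper bound (proof of Theorem~\ref{thm:upper})}\label{sec:upper}

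Let $\nu_j$ be the law of $(s_j,a_j)$ under the policy deployed for the block that contains step $j$. Write $\|\cdot\|_j$ for the norm of $L^2(\nu_j)$, and view functions of the state as functions of $(s,a)$. Under $\nu_j$ the action is drawn from $u$, so \eqref{eq:local} and the triangle inequality give
\begin{equation}\label{eq:local-norm}
\|\bar g\|_j\le\sqrt\alpha\,\big(\|g\|_j+\iota\big)\qquad\text{for all }g\in\cF-\cF .
\end{equation}

\subsection{Preliminary facts}

Let $\cU$ consist of the tests and of all functions of the form \eqref{eq:occ-chain} or \eqref{eq:val-chain}, with arbitrary $w_j\in\cW$, $f_j,f_j'\in\cF_0$ and $\pi\in\Pi$. This set does not depend on the data. It contains $0$ and every function that occurs in a chain. For $V\in\cU$, fix $f^\sharp_{j,V}\in\cF_0$ within $\iota$ of $T_jV$. The first fact is a standard least-squares bound, proved in Appendix~\ref{app:ls}.

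\begin{lemma}\label{lem:ls}
With probability at least $1-\delta$, for all $j\in[H]$ and $V\in\cU$,
\[
f^\sharp_{j,V}\in\cC_j(V)\qquad\text{and}\qquad\|f-f^\sharp_{j,V}\|_j\le\rho\quad\text{for all }f\in\cC_j(V).
\]
\end{lemma}

The second fact says that a few trimmed policies dominate all others. The reason is that Assumption~\ref{as:closure} places a convex set inside $\cF$, and a convex set with a small cover is nearly low-dimensional. The proof is in Section~\ref{sec:spanner}.

\begin{lemma}\label{lem:spanner}
Let $h\in[H]$, and let $\Sigma$ be a nonempty set of trimmed policies. There are $\sigma^1,\dots,\sigma^\beta\in\Sigma$ such that
\[
q_h^\sigma(V)\le\sum_{i=1}^\beta q_h^{\sigma^i}(V)+4\beta\iota\qquad\text{for all }\sigma\in\Sigma,\ V\in\cV .
\]
\end{lemma}

\subsection{Main steps}

We work on the event of Lemma~\ref{lem:ls}, and the rest of the argument is deterministic. Call a trimmed policy $\sigma$ \emph{covered at step $j$} if
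\begin{equation}\label{eq:covered}
q_j^\sigma(w_j\,\bar g)\le\gamma\qquad\text{for all }g\in\cG_0\text{ with }\|g\|_j\le\rho .
\end{equation}
This property involves only $\pi$ and $w_1,\dots,w_j$.

\paragraph{Step 1: accuracy of the chains.}
Consider an occupancy chain for $(\sigma,h,V)$. Put $g_j=f_j-f^\sharp_{j,V_{j+1}}$ and $g_j'=f_j'-f^\sharp_{j,0}$. By Lemma~\ref{lem:ls}, these are members of $\cG_0$ whose $\|\cdot\|_j$-norm is at most $\rho$. Since $P_jV_{j+1}=T_jV_{j+1}-T_j0$ takes values in $[0,1]$,
\[
\big|\clip(f_j-f_j')-P_jV_{j+1}\big|\le\min\{1,\ |g_j|+|g_j'|+2\iota\}\le\bar g_j+\bar g_j'+2\iota .
\]
Define the exact chain by $V_h^\circ=V$ and $V_j^\circ(s)=w_j(s)(P_jV^\circ_{j+1})(s,\pi_j(s))$. Its output is $q_h^\sigma(V)$. With $\Delta_j=|V_j-V_j^\circ|$, we obtain
\begin{equation}\label{eq:recursion}
\Delta_j(s)\le w_j(s)\Big(\bar g_j(s)+\bar g_j'(s)+2\iota+(P_j\Delta_{j+1})(s,\pi_j(s))\Big).
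\end{equation}

For a value chain, take $h=H+1$, $g_j'=0$, $V^\circ_{H+1}=0$ and $V_j^\circ(s)=w_j(s)(T_jV^\circ_{j+1})(s,\pi_j(s))$. The output of this exact chain is $J(\sigma)$. Since $0\le V^\circ_{j+1}\le V^\pi_{j+1}$, the function $T_jV^\circ_{j+1}$ takes values in $[0,1]$. Hence
\[
\big|\clip(f_j)-T_jV^\circ_{j+1}\big|\le\big|\clip(f_j)-\clip(T_jV_{j+1})\big|+P_j\Delta_{j+1}\le\bar g_j+\iota+P_j\Delta_{j+1},
\]
and \eqref{eq:recursion} holds again.

Now apply $q_j^\sigma$ to \eqref{eq:recursion}. By \eqref{eq:q}, the last term becomes $q^\sigma_{j+1}(\Delta_{j+1})$. Summing over $j<h$ and using $\Delta_h=0$ gives, for both kinds of chain,
\begin{equation}\label{eq:chain-error}
\big|V_1(s_1)-V_1^\circ(s_1)\big|\le\sum_{j<h}q_j^\sigma\big(w_j(\bar g_j+\bar g_j')\big)+2H\iota .
\end{equation}
We draw two conclusions.
\begin{itemize}
\item By Lemma~\ref{lem:ls}, some chain has $g_j=g_j'=0$ for all $j$. So for \emph{every} trimmed policy and every test,
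\begin{equation}\label{eq:valid}
\underline q_h(\sigma,V)\le q_h^\sigma(V)\le\overline q_h(\sigma,V)\qquad\text{and}\qquad\underline J(\sigma)\le J(\sigma)+2H\iota .
\end{equation}
\item If $\sigma$ is covered at all steps $j<h$, the right side of \eqref{eq:chain-error} is at most $2H\gamma+2H\iota$ for every chain. Its intervals then have length at most $4H\gamma+8H\iota\le5H\gamma$, by \eqref{eq:iota}. Thus
\begin{align}
\sigma\text{ is covered at all steps }j<h\quad&\Longrightarrow\quad\sigma\in\Sigma_h,\label{eq:cov-cert}\\
\sigma\text{ is covered at all steps}\quad&\Longrightarrow\quad\underline J(\sigma)\ge J(\sigma)-2H\gamma-2H\iota .\label{eq:cov-value}
\end{align}
\end{itemize}

\paragraph{Step 2: coverage at the first step of a block.}
Suppose that a block starts at $h$ and that $\Sigma_h$ is nonempty. By \eqref{eq:valid}, the trimmed policies that Lemma~\ref{lem:spanner} provides for $\Sigma_h$ solve \eqref{eq:design}. The algorithm therefore finds some solution $\sigma^1,\dots,\sigma^\beta$. For $\sigma\in\Sigma_h$ and $V\in\cV$, combining \eqref{eq:cert}, \eqref{eq:design} and \eqref{eq:valid} yields
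\[
q_h^\sigma(V)\le\sum_{i=1}^\beta q_h^{\sigma^i}(V)+5(\beta+1)H\gamma+4\beta\iota .
\]
Weights are at most $1$, so the sum is at most $\sum_i\E_{\pi^i}[V(s_h)]=\beta\,\E_{\nu_h}[V]\le\beta\|V\|_h$. The other two terms add up to at most $11\beta H\gamma=m\gamma/2$. Hence
\begin{equation}\label{eq:first}
q_h^\sigma(V)\le\beta\|V\|_h+\frac{m\gamma}{2}\qquad\text{for all }\sigma\in\Sigma_h,\ V\in\cV .
\end{equation}

\paragraph{Step 3: coverage throughout a block.}
Let $j$ be a step of the block that starts at $h$, and let $\sigma\in\Sigma_h$. Let $1\le\ell\le m$, and let $g_1,\dots,g_\ell\in\cG_0$ satisfy $\|g_i\|_j\le\rho$. We claim that
\begin{equation}\label{eq:block}
q_j^\sigma\Big(1-\prod_{i=1}^\ell(1-\bar g_i)\Big)\le\frac{(\ell+m)\gamma}{2}.
\end{equation}

Let $U_j=1-\prod_{i\le\ell}(1-\bar g_i)$, and let $U_t(s)=\max_a(P_tU_{t+1})(s,a)$ for $t=j-1,\dots,h$. These functions take values in $[0,1]$. Since $U_h(s)$ is the largest expectation of $U_j(s_j)$ that any policy achieves from $s_h=s$, we have $q_j^\sigma(U_j)\le q_h^\sigma(U_h)$.

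We next bound $\|U_h\|_h$. From $U_j\le\sum_i\bar g_i$ and \eqref{eq:local-norm}, we get $\|U_j\|_j\le\sqrt\alpha\,\ell(\rho+\iota)$. For $h\le t<j$, we have $U_t=\bar g$ with
\[
g=P_tU_{t+1}=T_tU_{t+1}-T_t0\in\cF-\cF .
\]
Steps $t$ and $t+1$ belong to the same deployment, so Jensen's inequality gives $\|g\|_t\le\|U_{t+1}\|_{t+1}$. By \eqref{eq:local-norm}, it follows that $\|U_t\|_t\le\sqrt\alpha(\|U_{t+1}\|_{t+1}+\iota)$. As $j-h\le k-1$ and $\alpha\ge1$,
\[
\|U_h\|_h\le\alpha^{k/2}\big(\ell\rho+(\ell+k-1)\iota\big).
\]

If $j=h$, then $U_h$ is a test. If $j>h$, then $U_h=\bar g$ with $g\in\cF-\cF$, so $U_h$ is within $2\iota$ of a test $\bar g_0$ with $g_0\in\cG_0$. In both cases \eqref{eq:first} gives
\[
q_h^\sigma(U_h)\le\beta\|U_h\|_h+2(\beta+1)\iota+\frac{m\gamma}{2}\le\beta\alpha^{k/2}\big(\ell\rho+(\ell+k+3)\iota\big)+\frac{m\gamma}{2}.
\]
By \eqref{eq:iota}, $(\ell+k+3)\iota\le5H\ell\iota\le\ell\rho$. The first term on the right is thus at most $2\ell\beta\alpha^{k/2}\rho=\ell\gamma/2$, which proves \eqref{eq:block}.

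\paragraph{Step 4: every policy has a good trimmed version.}
Fix $\pi\in\Pi$. We construct $w_1,\dots,w_H\in\cW$ such that $\sigma=(\pi,w_1,\dots,w_H)$ satisfies
\begin{equation}\label{eq:trim}
\sigma\text{ is covered at step }j\qquad\text{and}\qquad q_j^\sigma(1-w_j)\le m\gamma\qquad\text{for all }j\in[H].
\end{equation}
Suppose that $w_1,\dots,w_{j-1}$ have been chosen so that \eqref{eq:trim} holds at the steps before $j$. They determine $q_j^\sigma$, and we provisionally set the remaining weights to $1$. Let $h\le j$ be the first step of the block that contains $j$. By \eqref{eq:cov-cert} we have $\sigma\in\Sigma_h$, so Steps 2 and 3 apply.

Start from $w=1$. While some $g\in\cG_0$ has $\|g\|_j\le\rho$ and $q_j^\sigma(w\bar g)>\gamma$, replace $w$ by $w(1-\bar g)$. Each round increases $q_j^\sigma(1-w)$ by $q_j^\sigma(w\bar g)>\gamma$. After $\ell\in[m]$ rounds, \eqref{eq:block} therefore gives
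\[
\ell\gamma<q_j^\sigma(1-w)\le\frac{(\ell+m)\gamma}{2}.
\]
This is impossible for $\ell=m$, so the loop ends after fewer than $m$ rounds. Let $w_j$ be the final $w$. It belongs to $\cW$ and satisfies $q_j^\sigma(1-w_j)\le m\gamma$, and the stopping condition is exactly \eqref{eq:covered}. Induction on $j$ proves \eqref{eq:trim}.

\paragraph{Step 5: putting everything together.}
Each $Q_h^\star=T_hV^\star_{h+1}$ is within $\iota$ of a member of $\cF_0$. The corresponding greedy policy $\pi\in\Pi$ satisfies $V_h^\star(s)-Q_h^\star(s,\pi_h(s))\le2\iota$ for all $h$ and $s$. Hence $V_1^\pi(s_1)\ge V_1^\star(s_1)-2H\iota$.

Let $\sigma$ be the trimmed version of $\pi$ from Step 4. The rewards are nonnegative and sum to at most $1$, so
\[
V_1^\pi(s_1)-J(\sigma)\le\E_\pi\Big[1-\prod_{j=1}^Hw_j(s_j)\Big]=\sum_{j=1}^Hq_j^\sigma(1-w_j)\le Hm\gamma .
\]
Using $V_1^{\widehat\pi}(s_1)\ge J(\widehat\sigma)$, then \eqref{eq:valid}, the choice of $\widehat\sigma$, and \eqref{eq:cov-value}, we find
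\[
V_1^{\widehat\pi}(s_1)\ge\underline J(\widehat\sigma)-2H\iota\ge\underline J(\sigma)-2H\iota\ge J(\sigma)-2H\gamma-4H\iota .
\]
Altogether,
\[
V_1^\star(s_1)-V_1^{\widehat\pi}(s_1)\le Hm\gamma+2H\gamma+6H\iota\le25\beta H^2\gamma=1600\,\beta^2H^2\sqrt{\alpha^kL/n}.
\]
Since $n\ge K/(2D)$, this proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Lemma~\ref{lem:spanner}}\label{sec:spanner}

For $h=1$, all trimmed policies have the same occupancy and the claim is clear. Let $h\ge2$ and $\tau=4\beta\iota$. For $0\le p\le\beta$, consider the $p\times p$ matrices
\[
B=\big(q_h^{\sigma^i}(V^l)\big)_{i,l\in[p]},\qquad\sigma^1,\dots,\sigma^p\in\Sigma,\quad V^1,\dots,V^p\in\cV .
\]
There are finitely many of them. Choose one that maximizes the score $|\det B|/\tau^p$, where the empty matrix has score $1$. The chosen matrix has score at least $1$ and is therefore invertible.

\paragraph{Step 1: the maximizer has $p<\beta$.}
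Suppose that $p=\beta$. For $z\in\mathbb{R}^\beta$ with $\|z\|_1\le1$, the function $V=\sum_lz_lV^l$ takes values in $[-1,1]$, and $Bz=(q_h^{\sigma^i}(V))_{i}$. By Assumption~\ref{as:closure},
\[
P_{h-1}V=2\,T_{h-1}\Big(\frac{1+V}{2}\Big)-2r_{h-1}-1
\]
is within $2\iota$ of $2f-2r_{h-1}-1$ for some $f\in\cF_0$. Each $q_h^{\sigma^i}(V)$ is the integral of $P_{h-1}V$ against a nonnegative measure that has mass at most $1$ and does not depend on $z$. The set $\{Bz:\|z\|_1\le1\}$ is thus covered by $|\cF_0|$ cubes of side $4\iota$. Its volume is $2^\beta|\det B|/\beta!$, so
\[
|\det B|\le|\cF_0|\,\beta!\,(2\iota)^\beta<(4\beta\iota)^\beta=\tau^\beta .
\]
The score is then less than $1$, a contradiction.

\paragraph{Step 2: the rows of the maximizer dominate.}
Fix $\sigma\in\Sigma$ and $V\in\cV$. Define the column vector $b=(q_h^{\sigma^i}(V))_{i\in[p]}$ and the row vector $c=(q_h^\sigma(V^l))_{l\in[p]}\,B^{-1}$. By Cramer's rule, replacing $\sigma^i$ by $\sigma$ multiplies $\det B$ by $c_i$. Maximality therefore gives $|c_i|\le1$.

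Next, append $\sigma$ as a new row and $V$ as a new column, which is allowed because $p<\beta$. By the Schur complement formula, this multiplies the determinant by $q_h^\sigma(V)-cb$. Maximality gives $|q_h^\sigma(V)-cb|\le\tau$. (For $p=0$, read $cb=0$.) Since $b\ge0$, we conclude that
\[
q_h^\sigma(V)\le\sum_{i=1}^pq_h^{\sigma^i}(V)+\tau .
\]
Padding the list with arbitrary members of $\Sigma$ finishes the proof. \qed

\section{Analysis for the lower bound (proof of Theorem~\ref{thm:lower})}\label{sec:lower}

\paragraph{Step 1: the hard family.}
There are two states, $\mathsf{on}$ and $\mathsf{off}$, and $s_1=\mathsf{on}$. An MDP is indexed by a secret $(a_1^\star,\dots,a_H^\star)\in\cA^H$. At step $h$, the pair $(\mathsf{on},a_h^\star)$ leads to $\mathsf{on}$, and every other pair leads to $\mathsf{off}$. We say that an episode \emph{passes} step $h$ if it plays $a_h^\star$ in state $\mathsf{on}$ at that step. Passing step $H$ earns reward $1$, and all other rewards are $0$. The optimal value is $1$.

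Let $\cF$ consist of the functions into $[0,2]$ that are constant outside a single pair $(\mathsf{on},a)$. Assumption~\ref{as:closure} holds, and $\cF$ has an $\iota$-cover of size $O(A/\iota^2)$. Thus $\beta=O(\log(AHK))$.

\paragraph{Step 2: each deployment advances fewer than $k$ steps.}
Let $k=\lceil H/D\rceil$, suppose that $K<A^k/48$, and draw the secret uniformly at random. Let $K_1,\dots,K_D$ be the sizes of the deployments, which may be chosen adaptively and may be zero. Put $p_i=i(k-1)$, and note that $p_D<H$.

Let $\mathcal E_i$ be the event that the following holds for every $i'\le i$: in the first $i'$ deployments, no episode passes step $p_{i'}+1$, and at most $A/2$ distinct actions are tried in state $\mathsf{on}$ at that step. The event $\mathcal E_0$ always holds.

Condition on the learner's history through deployment $i$ and on $a^\star_1,\dots,a^\star_{p_i}$, and suppose that $\mathcal E_i$ holds. The environment is deterministic, so all secrets consistent with this information are equally likely. Hence $a^\star_{p_i+1}$ is uniform over at least $A/2$ untried actions, and the later entries are independent and uniform. Given its internal randomness, a policy plays a fixed sequence of actions for as long as it stays in $\mathsf{on}$. Therefore, for any policy chosen at this point,
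\begin{equation}\label{eq:pass}
\mathbb P(\text{an episode passes step }p_i+j)\le2A^{-j},\qquad1\le j\le H-p_i .
\end{equation}

Let $i<D$. There are two ways for $\mathcal E_{i+1}$ to fail.
\begin{itemize}
\item Some episode of deployment $i+1$ passes step $p_{i+1}+1=p_i+k$. By \eqref{eq:pass}, this has probability at most $2K_{i+1}A^{-k}$.
\item More than $A/2$ actions are tried in state $\mathsf{on}$ at that step. If $k=1$, this is impossible because $K<A/2$. If $k\ge2$, no earlier deployment has reached that step in state $\mathsf{on}$, so more than $A/2$ episodes of deployment $i+1$ must pass step $p_i+k-1$. By \eqref{eq:pass} and Markov's inequality, this has probability at most $4K_{i+1}A^{-k}$.
\end{itemize}
Summing over $i$, we see that $\mathcal E_D$ fails with probability at most $6KA^{-k}<1/8$.

\paragraph{Step 3: putting everything together.}
To earn any reward, the output policy must pass step $p_D+1$. On $\mathcal E_D$, its conditional expected value is thus at most $2/A\le1/8$, by \eqref{eq:pass}. Its overall expected value is then less than $1/4$. An algorithm that is $\frac12$-optimal with probability at least $\frac12$ on every instance has expected value at least $1/4$, which is a contradiction. \qed

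\section{Discussion}

We have shown that the deployment complexity of RL under the closure assumption is $\Theta(H)$, as it is for tabular MDPs. We have also found the exact exponent that governs the sample complexity when fewer deployments are allowed.

Several questions remain. The powers of $\beta$ and $H$ in Theorem~\ref{thm:upper} are unlikely to be optimal, and we do not know whether $H$ deployments can match the sample complexity of fully adaptive methods. The algorithm enumerates all trimmed policies, so an implementation through regression oracles would need new ideas. Finally, we use the closure assumption both to evaluate tests and to prove Lemma~\ref{lem:spanner}. It is open whether a dimension-free number of deployments is possible for classes that contain only the backups of their own members.

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

For (a), let $u$ be uniform.

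For (b), fix $s$ and let $\phi$ be the feature map. The theorem of \citet{kw} gives a distribution $u$ such that $M=\E_{a\sim u}[\phi(s,a)\phi(s,a)^\top]$ is invertible on the span of the vectors $\phi(s,a)$, and $\phi(s,a)^\top M^{-1}\phi(s,a)\le d$ for all $a$. The Cauchy--Schwarz inequality then gives $|\phi(s,a)^\top\theta|\le\sqrt{d\,\theta^\top M\theta}$ for all $\theta$, which implies \eqref{eq:local}.

For (c), recall that a pair $x\in\cS\times\cA$ is \emph{$t$-independent} of $x_1,\dots,x_l$ if some $g\in\cF-\cF$ has $\sum_ig(x_i)^2\le t^2$ and $|g(x)|>t$. The eluder dimension at scale $\iota$ is the greatest length of a sequence in which, for some $t\ge\iota$, every element is $t$-independent of its predecessors.

Fix $s$, and let $N=\lceil\log_2(2/\iota)\rceil$. For each $t\in\{\iota,2\iota,\dots,2^{N-1}\iota\}$, take such a sequence inside $\{s\}\times\cA$ that cannot be extended. Let $u$ be uniform on the concatenation of these sequences, which has at most $\dE N$ entries. (If it is empty, let $u$ be arbitrary.) Let $g\in\cF-\cF$ and $y=\max_a|g(s,a)|$. If $y\le\iota$, then \eqref{eq:local} holds. Otherwise, one of our scales satisfies $t<y\le2t$. The sequence for this scale cannot be extended, so the sum of $g^2$ along it exceeds $t^2$. Hence $\E_{a\sim u}[g(s,a)^2]\ge y^2/(4\dE N)$, as required. \qed

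\section{Proof of Lemma~\ref{lem:ls}}\label{app:ls}

Fix $j$, and condition on the deployments before the one that produces $\mathcal D_j$. The tuples in $\mathcal D_j$ are then i.i.d.\ with $(s,a)\sim\nu_j$. Fix $V\in\cU$ and $f\in\cF_0$. Put $f^\star=T_jV$ and $y=R+V(s')\in[0,2]$, so that $\E[y\,|\,s,a]=f^\star(s,a)$. The variable
\[
Y=\tfrac14\big[(f(s,a)-y)^2-(f^\star(s,a)-y)^2\big]
\]
has mean $\mu_f\coloneqq\frac14\|f-f^\star\|_j^2$, and it satisfies $|Y|\le1$ and $\E[Y^2]\le4\mu_f$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bern}
\big|\mathcal L_j(f;V)-\mathcal L_j(f^\star;V)-n\mu_f\big|\le\sqrt{8n\mu_fL}+\tfrac43L\le\tfrac12n\mu_f+6L .
\end{equation}

There are at most $2^{2\beta m}$ weights and at most $2^\beta$ greedy decision rules. Hence
\[
|\cU|\le2^{2\beta m}\big(1+2^{3\beta}+2^{2\beta}\big)\le2^{2\beta m+3\beta+1}.
\]
A union bound over $j$, $V$ and $f$ shows that \eqref{eq:bern} fails somewhere with probability at most
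\[
H\,2^{2\beta m+4\beta+2}e^{-L}\le H\,2^{50\beta^2H}e^{-L}\le\delta .
\]

Suppose that \eqref{eq:bern} always holds, and write $f^\sharp=f^\sharp_{j,V}$. By \eqref{eq:iota}, $n\mu_{f^\sharp}\le\frac14$, so $\mathcal L_j(f^\sharp;V)\le\mathcal L_j(f^\star;V)+7L$. Every $f\in\cF_0$ satisfies $\mathcal L_j(f;V)\ge\mathcal L_j(f^\star;V)-6L$. Therefore $f^\sharp\in\cC_j(V)$.

Finally, any $f\in\cC_j(V)$ has $\mathcal L_j(f;V)\le\mathcal L_j(f^\star;V)+20L$. By \eqref{eq:bern}, $n\mu_f\le52L$, and so
\[
\|f-f^\sharp\|_j\le\sqrt{208L/n}+\iota\le16\sqrt{L/n}=\rho .
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{flambe} A.~Agarwal, S.~Kakade, A.~Krishnamurthy and W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

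\bibitem[Bai et~al.(2019)]{bai} Y.~Bai, T.~Xie, N.~Jiang and Y.-X.~Wang. Provably efficient Q-learning with low switching cost. \emph{NeurIPS}, 2019.

\bibitem[Barnea et~al.(2026)]{barnea} I.~Barnea, O.~Levy and Y.~Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

\bibitem[Goreinov and Tyrtyshnikov(2001)]{goreinov} S.~A.~Goreinov and E.~E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 280, 2001.

\bibitem[Huang et~al.(2023)]{huang23} A.~Huang, J.~Chen and N.~Jiang. Reinforcement learning in low-rank MDPs with density features. \emph{ICML}, 2023.

\bibitem[Huang et~al.(2022)]{huang22} J.~Huang, J.~Chen, L.~Zhao, T.~Qin, N.~Jiang and T.-Y.~Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. \emph{ICLR}, 2022.

\bibitem[Jin et~al.(2020)]{jin20} C.~Jin, Z.~Yang, Z.~Wang and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

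\bibitem[Kiefer and Wolfowitz(1960)]{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem[Kong et~al.(2021)]{kong} D.~Kong, R.~Salakhutdinov, R.~Wang and L.~F.~Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.

\bibitem[Li et~al.(2024)]{li24} G.~Li, Y.~Yan, Y.~Chen and J.~Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. \emph{COLT}, 2024.

\bibitem[Matsushima et~al.(2021)]{matsushima} T.~Matsushima, H.~Furuta, Y.~Matsuo, O.~Nachum and S.~Gu. Deployment-efficient reinforcement learning via model-based offline optimization. \emph{ICLR}, 2021.

\bibitem[Mhammedi et~al.(2023)]{mhammedi} Z.~Mhammedi, A.~Block, D.~J.~Foster and A.~Rakhlin. Efficient model-free exploration in low-rank MDPs. \emph{NeurIPS}, 2023.

\bibitem[Modi et~al.(2024)]{modi} A.~Modi, J.~Chen, A.~Krishnamurthy, N.~Jiang and A.~Agarwal. Model-free representation learning and exploration in low-rank MDPs. \emph{Journal of Machine Learning Research}, 25, 2024.

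\bibitem[Pacchiano et~al.(2023)]{pacchiano} A.~Pacchiano, J.~N.~Lee and E.~Brunskill. Experiment planning with function approximation. \emph{NeurIPS}, 2023.

\bibitem[Qiao and Wang(2023)]{qiao} D.~Qiao and Y.-X.~Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. \emph{ICLR}, 2023.

\bibitem[Russo and Van~Roy(2013)]{russo} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Wang et~al.(2020)]{wang20} R.~Wang, R.~Salakhutdinov and L.~F.~Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. \emph{NeurIPS}, 2020.

\bibitem[Xie et~al.(2021)]{xie} T.~Xie, C.-A.~Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.

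\bibitem[Xiong et~al.(2024)]{xiong} N.~Xiong, Z.~Wang and Z.~Yang. A general framework for sequential decision-making under adaptivity constraints. \emph{ICML}, 2024.

\bibitem[Zhang et~al.(2025)]{zhang25} Z.~Zhang, Y.~Chen, J.~D.~Lee, S.~S.~Du, L.~F.~Yang and R.~Wang. Deployment efficient reward-free exploration with linear function approximation. \emph{NeurIPS}, 2025.

\bibitem[Zhang et~al.(2022)]{zhang22} Z.~Zhang, Y.~Jiang, Y.~Zhou and X.~Ji. Near-optimal regret bounds for multi-batch reinforcement learning. \emph{NeurIPS}, 2022.

\bibitem[Zhao et~al.(2024)]{zhao} H.~Zhao, J.~He and Q.~Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. \emph{NeurIPS}, 2024.

\end{thebibliography}

\end{document}
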